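\documentclass{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Sharp Threshold Theorem of Optimal Width for Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

A nonempty family $A$ of graphs on the vertices $1,\ldots,n$ is a \emph{monotone property} if it is closed under relabeling vertices and under adding edges. Fix $d\geq 2$, and let $X=(X_1,\ldots,X_n)$ consist of independent uniform points in $\Omega=[0,1]^d$. The \emph{random geometric graph} $G(X,r)$ joins $i$ and $j$ when the Euclidean distance $|X_i-X_j|$ is at most $r$. We write
\[
r(u)=\inf\{r\geq 0:\Pr(G(X,r)\in A)\geq u\},
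\]
and call $r(1-\epsilon)-r(\epsilon)$ the \emph{threshold width} of $A$. Unless stated otherwise, $C$ and $c$ are positive constants which depend only on $d$ and may change from line to line.

The basic general result on these thresholds dates from 2005:
\begin{theorem}[Goel, Rai and Krishnamachari \cite{GRK}]\label{thm:grk}
For fixed $\epsilon\in(0,1/2)$, every monotone property has threshold width $O((\log n)^{3/4}n^{-1/2})$ if $d=2$, and $O((\log n)^{1/d}n^{-1/d})$ if $d\geq 3$. For small $\epsilon$, some monotone property has width of order at least $n^{-1/d}$.
\end{theorem}

The gap between these bounds matters. A threshold is called \emph{sharp} if $r(1-\epsilon)/r(\epsilon)\to 1$ as $n\to\infty$, for every fixed $\epsilon$. \thmref{thm:grk} gives sharpness only when $nr(1/2)^d$, which is the order of the average degree, grows faster than $\log n$ (or $(\log n)^{3/2}$ in the plane). This excludes the connectivity threshold and everything below it. Moreover, the logarithms are intrinsic to the proof, which matches two independent samples: they appear in the longest edge of the best such matching \cite{LS,SY}. The one-dimensional problem is treated in \cite{GRK,McColm}, but as far as we know the gap has remained open in every dimension $d\geq 2$. Our main result closes it, and also determines the dependence on $\epsilon$:

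\begin{theorem}[Optimal Threshold Width]\label{thm:width}
For every $n$, every monotone property and every $\epsilon\in(0,1/2)$,\footnote{We make no attempt to track how the constants depend on $d$.}
\[
r(1-\epsilon)-r(\epsilon)\leq C\left(\frac{\log(1/\epsilon)}{n}\right)^{1/d}.
\]
For the property of being a complete graph, the reverse inequality holds with $c$ in place of $C$, whenever $e^{-n}\leq\epsilon\leq c$.
\end{theorem}

In particular, a threshold is sharp as soon as the average degree tends to infinity, however slowly. When the space has no boundary, an additional influence argument extends this to much sparser graphs:

\begin{theorem}[Sharp Thresholds on the Torus]\label{thm:torus}
Let distances be measured in the torus $\mathbb{R}^d/\mathbb{Z}^d$. Then every sequence of monotone properties with $nr(1/2)^d\geq n^{-o(1)}$ has a sharp threshold.
\end{theorem}

No fixed negative power of $n$ can replace $n^{-o(1)}$. Indeed, a clique on $k$ vertices first appears when $nr^d$ has order $n^{-1/(k-1)}$, and the Poisson limit for the number of such cliques \cite[Chapter 3]{Penrose} shows that this threshold is not sharp. \thmref{thm:torus} is a geometric counterpart of the theorem of Friedgut and Kalai \cite{FK}. Bradonji\'c and Perkins \cite{BP} studied a related question, in which one adds points instead of increasing the radius.

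Both results rest on a concentration inequality. For $x,y\in\Omega^n$, let
\[
D_p(x,y)=\left(\frac{1}{n}\sum_{i=1}^{n}|x_i-y_i|^p\right)^{1/p},\qquad D_\infty(x,y)=\max_i|x_i-y_i|.
\]
The standard Gaussian concentration bound \cite{Ledoux} says that a function which is $1$-Lipschitz for $D_p$ fluctuates by $O(n^{-1/\max\{p,2\}})$. This is optimal in general, and is vacuous for $p=\infty$. Much more is true if the function is \emph{symmetric}, meaning that it does not depend on the order of the $n$ points:

\begin{theorem}[Concentration for Symmetric Functions]\label{thm:conc}
Let $1\leq p\leq\infty$ and $\alpha=\min\{\frac12,\frac1p+\frac1d\}$. Suppose that $F:\Omega^n\to\mathbb{R}$ is symmetric and $|F(x)-F(y)|\leq D_p(x,y)$ for all $x,y$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
|F(X)-\E[F(X)]|\leq C\left(\frac{\log(2/\delta)}{n}\right)^{\alpha}.
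\end{equation}
\end{theorem}

The exponent $\alpha$ is optimal for all $p$ and $d$, as we show after the proof. Thresholds correspond to $p=\infty$, and finite $p$ settles a second problem. Let $Y$ be an independent copy of $X$, and let $W_p$ be the minimum of $D_p(X,Y')$ over all reorderings $Y'$ of $Y$, so that $nW_p^p$ is the optimal bipartite matching cost. For $d\geq 3$ and $1\leq p<\infty$, Goldman and Trevisan \cite{GT} proved that $n^{1/d}(\E[W_p^p])^{1/p}$ converges to some $\tau_{p,d}\in(0,\infty)$. The standard bound gives concentration on this scale only for $p<d$. D'Achille, Mattesini and Trevisan \cite{DMT} reached $p<d^2/2$, and singled out arbitrary $p$ as the central open problem in this direction.

\begin{theorem}[Bipartite Matching with Arbitrary Exponent]\label{thm:match}
The bound in \eqref{eq:conc} holds for $W_p$, for all $d\geq 2$ and $1\leq p\leq\infty$. If $d\geq 3$ and $p<\infty$, then for every $\eta>0$ and all large enough $n$,
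\[
\Pr\left(|n^{1/d}W_p-\tau_{p,d}|>\eta\right)\leq 2\exp\left(-c\,\eta^{1/\alpha}\,n^{\min\{1-2/d,\;d/(d+p)\}}\right).
\]
In particular, $n^{1/d}W_p\to\tau_{p,d}$ almost surely.
\end{theorem}

We do not claim that $n^{-\alpha}$ is the typical fluctuation of $W_p$ itself. See \cite{FM} for finer results when $p=2$.

One step of our approach parallels Shamir's variant of Azuma's inequality \cite{Shamir}. There, a tail bound of the form $b\exp(-ca^2)$ substitutes for bounded increments, because each step can be cut into a bulk, handled as in the bounded case, and a tail which contributes little. We reveal the points one at a time, and measure each step by the square root of its relative entropy. Under a tilted measure, symmetry forces these steps to have a tail of just this form, with $c$ equal to the number of unrevealed points. Our $b$ may be exponentially large, so we use a similar cut rather than Shamir's theorem, and we estimate the bulk by Sobolev's inequality. The use of the entropy chain rule is standard \cite{Ledoux}, the bound on the entropy of one exchangeable coordinate goes back to Csisz\'ar \cite{Csiszar}, and truncation between consecutive levels goes back to Maz'ya \cite{Mazya}.

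\subsection*{Proof of \thmref{thm:conc}}

Since $D_p$ increases with $p$, we may increase $p$ without changing $\alpha$ until $\frac1p+\frac1d\leq\frac12$. We therefore assume that $\alpha=\frac1p+\frac1d\leq\frac12$, and define $q,s$ by
\[
\frac1q=1-\frac1p,\qquad \frac1s=\frac1q-\frac1d=1-\alpha.
\]
Then $1\leq q<s\leq 2$ and $q/s=1-q/d$. Also $q/d\leq 1/2$, because $\frac1q\geq\frac12+\frac1d\geq\frac2d$.

Two lemmas are needed. The first concerns the entropy of a single point.

\begin{lemma}\label{lem:onestep}
Let $w:\Omega\to[0,\infty)$ be Lipschitz, and suppose that $u=w^q$ is a probability density. Then
\[
\int_\Omega u\log u\leq C\|\nabla w\|_q^s.
\]
\end{lemma}
\begin{proof}
The Sobolev--Poincar\'e inequality on the cube \cite{Mazya} states that $\|v\|_{d/(d-1)}\leq S\|\nabla v\|_1$ for every Lipschitz $v$ with median $0$, where $S$ depends only on $d$. Let $\bar w\geq 0$ be a median of $w$, let $\gamma=s(d-1)/d\in[1,2)$, and take $v=\mathrm{sign}(w-\bar w)|w-\bar w|^\gamma$. Since $(\gamma-1)/s=1-1/q$, H\"older's inequality gives
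\[
\|w-\bar w\|_s^\gamma\leq S\gamma\int_\Omega|w-\bar w|^{\gamma-1}|\nabla w|\leq 2S\|w-\bar w\|_s^{\gamma-1}\|\nabla w\|_q.
\]
As $\|w\|_q=1$, we also have $|1-\bar w|\leq\|w-\bar w\|_q\leq\|w-\bar w\|_s$. Hence
\begin{equation}\label{eq:sobolev}
\|w-1\|_s\leq 4S\|\nabla w\|_q.
\end{equation}

Now $\int u\log u=\int(u\log u-u+1)$, and we bound the latter integrand separately on the bulk and on the tail. Where $w\leq 2$,
\[
u\log u-u+1\leq(u-1)^2\leq(w^2-1)^2\leq 9(w-1)^2\leq 9|w-1|^s.
\]
Where $w>2$, we use $\log w\leq w^{s-q}/(s-q)$ and $q/(s-q)=d/s\leq d$ to get
\[
u\log u-u+1\leq qw^q\log w\leq d\,w^s\leq 4d\,|w-1|^s.
\]
Integrating these bounds and applying \eqref{eq:sobolev} proves the lemma.
\end{proof}

The second lemma is the martingale argument. Below, $\nabla_t$ is the gradient with respect to the $t$-th point. For Lipschitz functions, it exists almost everywhere by Rademacher's theorem.

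\begin{lemma}\label{lem:mart}
Let $\psi:\Omega^n\to[0,1]$ be symmetric, Lipschitz and not identically zero, and let $b=1/\E[\psi^q]$. Then
\[
\log\frac{1}{\Pr(\psi>0)}\leq\frac1e+Cb\left(\frac{\log(eb)}{n}\right)^{q/d}\E\left[\sum_{t=1}^{n}|\nabla_t\psi|^q\right].
\]
\end{lemma}
\begin{proof}
Consider the martingale $g_t=\E[\psi^q|X_1,\ldots,X_t]$, and the probability measure $Q$ with density $b\psi^q$. All the $g_t$ are positive $Q$-almost surely. Under $Q$, the conditional density of $X_t$ given $X_1,\ldots,X_{t-1}$ and its relative entropy are
\[
u_t(x)=\frac{g_t(X_1,\ldots,X_{t-1},x)}{g_{t-1}},\qquad h_t=\int_\Omega u_t\log u_t\geq 0.
\]
We have $b\psi^q=\prod_t u_t(X_t)$ and $\E_Q[1/(b\psi^q)]=\Pr(\psi>0)$. So by Jensen's inequality,
\begin{equation}\label{eq:chain}
\log\frac{1}{\Pr(\psi>0)}\leq\E_Q[\log(b\psi^q)]=\sum_{t=1}^{n}\E_Q[h_t].
\end{equation}
All terms are integrable, since $z\log z$ is bounded on $[0,1]$.

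We first bound a fractional moment of $h_t$. Up to the factor $g_{t-1}^{-1/q}$, the function $w_t(x)=u_t(x)^{1/q}$ is the $L^q$ norm of $\psi(X_1,\ldots,X_{t-1},x,\cdot)$ in the remaining variables. By Minkowski's inequality it is Lipschitz. The same inequality applied to difference quotients, together with dominated convergence, shows that almost everywhere
\[
|\nabla w_t(x)|^q\leq\frac{1}{g_{t-1}}\E\left[|\nabla_t\psi|^q\,\middle|\,X_1,\ldots,X_{t-1},X_t=x\right].
\]
\lemref{lem:onestep} gives $h_t^{1-q/d}=h_t^{q/s}\leq C\int|\nabla w_t|^q$. Under $Q$, the first $t-1$ points have density $bg_{t-1}$, and therefore
\begin{equation}\label{eq:moment}
\E_Q\left[h_t^{1-q/d}\right]\leq Cb\,\E\left[|\nabla_t\psi|^q\right]=\frac{Cb}{n}\,\E\left[\sum_{j=1}^{n}|\nabla_j\psi|^q\right],
\end{equation}
where the equality holds by symmetry.

Next, we bound the tail of $h_t$. Let $m=n-t+1$. By symmetry again, each of the $m$ points $X_t,\ldots,X_n$ has density $u_t$ under $Q$, conditionally on $X_1,\ldots,X_{t-1}$. Their joint conditional density is $\psi^q/g_{t-1}\leq 1/g_{t-1}$. Thus Jensen's inequality yields
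\[
e^{mh_t}\leq\E_Q\left[\prod_{j=t}^{n}u_t(X_j)\,\middle|\,X_1,\ldots,X_{t-1}\right]\leq\frac{1}{g_{t-1}}\left(\int_\Omega u_t\right)^m=\frac{1}{g_{t-1}}.
\]
Consequently, $\sqrt{h_t}$ has a subgaussian tail: for all $a>0$,
\begin{equation}\label{eq:tail}
Q\left(\sqrt{h_t}>a\right)\leq Q\left(g_{t-1}<e^{-ma^2}\right)=b\,\E\left[g_{t-1}\mathbf{1}\{g_{t-1}<e^{-ma^2}\}\right]\leq b\exp(-ma^2).
\end{equation}

To combine the two bounds, let $L=\log(eb)\geq 1$, and cut $h_t$ at the level $B_m=(L+\log(n/m))/m$:
\[
h_t=\min\{h_t,B_m\}+(h_t-B_m)_+\leq B_m^{q/d}\,h_t^{1-q/d}+(h_t-B_m)_+.
\]
By \eqref{eq:tail},
\[
\E_Q[(h_t-B_m)_+]\leq\int_{B_m}^{\infty}be^{-my}dy=\frac{b}{m}e^{-mB_m}=\frac{1}{en},
\]
so the tails contribute at most $1/e$ to the sum in \eqref{eq:chain}. For the bulk, the inequality $1+\log z\leq 2\sqrt z$ implies $B_m\leq 2(L/n)(n/m)^{3/2}$. Since $q/d\leq 1/2$,
\[
\sum_{m=1}^{n}B_m^{q/d}\leq 2\left(\frac Ln\right)^{q/d}\sum_{m=1}^{n}\left(\frac nm\right)^{3/4}\leq 8n\left(\frac Ln\right)^{q/d}.
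\]
Multiplying this by the bound in \eqref{eq:moment} gives the second term in the statement.
\end{proof}

It remains to apply \lemref{lem:mart} to slices of $F$.

\begin{proof}[Proof of \thmref{thm:conc}]
Let $y_1$ be any median of $F$, and for $k\geq 2$ choose $y_k$ with $\Pr(F>y_k)\leq 2^{-k}\leq\Pr(F\geq y_k)$. Fix $k\geq 1$ such that $\Delta=y_{k+1}-y_k>0$, and let
\[
\psi=\min\left\{1,\frac{(F-y_k)_+}{\Delta}\right\}.
\]
Then $\Pr(\psi>0)\leq 2^{-k}$ and $b\leq 2^{k+1}$, so $\log(eb)\leq 3k$. By the Lipschitz assumption and the duality of $\ell^p$ and $\ell^q$, we have $\sum_t|\nabla_t\psi|^q\leq n^{-q/p}\Delta^{-q}$ almost everywhere. Moreover, the gradient vanishes almost everywhere on the set where $\psi$ takes its minimal value $0$. \lemref{lem:mart} now gives
\[
\frac k4\leq k\log 2-\frac1e\leq C\,2^{k+1}\left(\frac{3k}{n}\right)^{q/d}2^{-k}\,n^{-q/p}\Delta^{-q}.
\]
Solving for $\Delta$, we get $y_{k+1}-y_k\leq Ck^{1/d-1/q}n^{-1/d-1/p}=Ck^{\alpha-1}n^{-\alpha}$. This is also trivially true if $\Delta\leq 0$. Summing, and using $\alpha\geq 1/d$, we find that $y_k\leq y_1+C(k/n)^\alpha$. The same argument applies to $-F$, so
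\[
\Pr\left(|F-y_1|>C(k/n)^\alpha\right)\leq 2^{1-k}\qquad\text{for all integers }k\geq 1.
\]
In particular, $|\E[F]-y_1|\leq\E|F-y_1|\leq Cn^{-\alpha}$. Taking $k=\lceil\log_2(2/\delta)\rceil$ gives \eqref{eq:conc}.
\end{proof}

Two examples show that the bound cannot be improved. If $\alpha=1/2$, take the average of the first coordinates of the points, and use the central limit theorem. If $\alpha=\frac1p+\frac1d$, let $e^{-n}\leq\delta\leq c$ and $\ell^d=\log(1/\delta)/(2n)$, and take
\[
F(x)=\left(\frac1n\sum_{i=1}^{n}(\ell-\|x_i\|_\infty)_+^p\right)^{1/p},
\]
read as a maximum when $p=\infty$. By Chebyshev's inequality, with probability at least $1/2$ the cube $[0,\ell/2]^d$ receives at least half its expected number of points. Hence $\E[F]\geq c\ell^{1+d/p}\geq c(\log(1/\delta)/n)^\alpha$. However, $F=0$ with probability $(1-\ell^d)^n\geq\delta$.

\subsection*{Proof of \thmref{thm:width}}

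Let $R(x)=\min\{r\geq 0:G(x,r)\in A\}$, so that $G(x,r)\in A$ exactly when $R(x)\leq r$. The function $R$ is symmetric. As observed in \cite{GRK}, $G(x,r)$ is a subgraph of $G(y,r+2D_\infty(x,y))$, which means that
\begin{equation}\label{eq:lip}
|R(x)-R(y)|\leq 2D_\infty(x,y).
\end{equation}
Apply \thmref{thm:conc} to $R/2$, with $p=\infty$, $\alpha=1/d$ and $\delta=\epsilon/2$. We obtain a closed interval of length $C(\log(1/\epsilon)/n)^{1/d}$ which contains $R(X)$ with probability at least $1-\epsilon/2$. This interval must contain both $r(\epsilon)$ and $r(1-\epsilon)$, proving the upper bound.

If $A$ consists of the complete graph, then $R$ is the diameter of the sample. Let $\ell=\frac14(\log(1/\epsilon)/n)^{1/d}\leq\frac14$. The $2^d$ corner cubes of side $\ell$ are all empty with probability
\[
(1-(2\ell)^d)^n\geq\exp(-2n(2\ell)^d)\geq\epsilon.
\]
In that case each point has a coordinate in $[\ell,1-\ell]$, so $R^2\leq d-\ell$. Therefore $r(\epsilon)\leq\sqrt d-\ell/(2\sqrt d)$. On the other hand, two given opposite corner cubes of side $(2/n)^{1/d}$ are both occupied with probability at least $1-2e^{-2}>1/2$. Therefore $r(1-\epsilon)\geq\sqrt d-2\sqrt d\,(2/n)^{1/d}$, and
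\[
r(1-\epsilon)-r(\epsilon)\geq\frac{1}{8\sqrt d}\left(\frac{\log(1/\epsilon)}{n}\right)^{1/d}-2\sqrt d\left(\frac2n\right)^{1/d}.
\]
Once $\log(1/\epsilon)\geq 2(32d)^d$, the second term is at most half the first. \qed

\subsection*{Proof of \thmref{thm:torus}}

Torus distances are at most Euclidean ones, so \eqref{eq:lip} and the upper bound of \thmref{thm:width} remain valid. Let $\rho=2r(1/2)$ and $\lambda=n\rho^d$. Along any subsequence where $\lambda\to\infty$, that bound already gives sharpness. We may therefore assume that $\lambda$ is bounded. In this section, constants may depend on the bound for $\lambda$, and $n$ is assumed large. Define
\[
\psi=\min\{R/\rho,1\},\qquad\beta=\log(e+1/\lambda),\qquad k=\frac{\log n}{\beta}.
\]
Then $k\leq\log n$, and the hypothesis says that $k\to\infty$. Since $1/2$ is a median of $\psi$, it suffices to prove that $\Var(\psi)\to 0$.

The geometric input is that the graph cannot tell where an isolated vertex lies. This limits the effect of moving a point, even over a long distance.

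\begin{lemma}\label{lem:resample}
If $X'$ is obtained from $X$ by resampling one point, then $\E|\psi(X)-\psi(X')|\leq K/n$, where $K=C\sqrt k$.
\end{lemma}
\begin{proof}
By symmetry, we may resample $X_n$. Let $V$ be the set of locations at distance more than $\rho$ from all of $X_1,\ldots,X_{n-1}$. For each $r\leq\rho$, the graph $G(X,r)$ is the same for all $X_n\in V$. So as a function of $X_n$, $\psi$ takes a single value $\psi^\circ$ on $V$.

Partition the torus into equal cubic boxes, with side between $C_1k^{1/d}\rho$ and twice that. The constant $C_1$ is chosen below, and such a partition exists because $k^{1/d}\rho\to 0$. Pack each box with a maximal grid of cubes of side $3\rho$, and let $j\geq(C_1/6)^dk$ be their number. If such a cube contains none of $X_1,\ldots,X_{n-1}$, then the concentric open cube of side $\rho$ lies in $V$.

The probability $\theta$ that a given cube is occupied satisfies $\theta\leq\min\{3^d\lambda,1-c\}$, so $\log(1/\theta)\geq c\beta$. By the negative association of occupancy numbers \cite{DR}, any $i$ given cubes are all occupied with probability at most $\theta^i$. Hence, for a small enough constant $\gamma>0$, the probability that a given box has fewer than $\gamma j$ empty cubes is at most
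\[
(e/\gamma)^{\gamma j}\,\theta^{(1-\gamma)j}\leq\theta^{j/2}.
\]
Since $k\beta=\log n$, we can fix $C_1$ so that this is at most $n^{-3}$. There are at most $n/\lambda\leq n^2$ boxes. So with probability at least $1-1/n$, the set $V$ fills at least a constant fraction of every box $B$. On that event, the $L^1$ Poincar\'e inequality on a cube gives
\[
\int_B|\psi-\psi^\circ|\,dx_n\leq Ck^{1/d}\rho\int_B|\nabla_n\psi|\,dx_n.
\]
By \eqref{eq:lip}, $\sum_t|\nabla_t\psi|\leq 2/\rho$, so $\E|\nabla_n\psi|\leq 2/(n\rho)$ by symmetry. Summing over the boxes, and comparing both $\psi(X)$ and $\psi(X')$ with $\psi^\circ$, we get $\E|\psi(X)-\psi(X')|\leq(Ck^{1/d}+1)/n$. The lemma follows because $d\geq 2$.
\end{proof}

We will also use Talagrand's inequality \cite{Talagrand}. If $f$ is a function of finitely many independent fair bits, and $\partial_if$ is its change when bit $i$ is flipped, it states that
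\[
\Var(f)\leq C\sum_i\frac{\|\partial_if\|_2^2}{\log(e\|\partial_if\|_2/\|\partial_if\|_1)}.
\]
Each summand is increasing in $\|\partial_if\|_2$, and $\|\partial_if\|_2^2\leq\|\partial_if\|_1$ when $0\leq f\leq 1$. So for such $f$, if $\|\partial_if\|_1\leq\xi<1$ for all $i$, then
\begin{equation}\label{eq:kkl}
\Var(f)\leq\frac{C}{\log(1/\xi)}\sum_i\|\partial_if\|_1.
\end{equation}
This extends to countably many bits by martingale convergence. The encoding by bits in the next proof follows \cite{BKKKL}, and the use of a transitive symmetry follows \cite{FK}.

\begin{proof}[Proof of \thmref{thm:torus}]
First we pass to a Poisson number of points. Extend $X$ to an infinite i.i.d.\ sequence. For $i\leq n$ let $\psi_i=\E[\psi|X_1,\ldots,X_i]$, and for $i\geq n$ let $\psi_i$ be the average of $\psi$ over all $n$-element subsets of $X_1,\ldots,X_i$. \lemref{lem:resample} implies that
\begin{equation}\label{eq:addone}
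\E|\psi_{i+1}-\psi_i|\leq K/n\qquad\text{for all }i\geq 0.
\end{equation}
For $i<n$, this is Jensen's inequality. For $i\geq n$, take a uniform $n$-subset of $\{1,\ldots,i+1\}$, and replace $i+1$, if present, by a random unused index. The result is a uniform $n$-subset of $\{1,\ldots,i\}$, and at most one point has been resampled. Now let $N$ be an independent Poisson variable with mean $n$. By \eqref{eq:addone}, $\E|\psi_N-\psi|\leq K/\sqrt n\to 0$.

Next we discretize. Fix a small $\eta>0$, on which constants may now depend. Partition the torus into $M$ equal cubic cells, with side between $\eta\rho/2$ and $\eta\rho$. The cell counts $\mathbf N=(N_v)$ of $X_1,\ldots,X_N$ are independent Poisson variables with mean $\mu=n/M$, where $c\lambda\leq\mu\leq 1/2$. Let $f(\mathbf N)=\E[\psi_N|\mathbf N]$. Each $\psi_i$ is symmetric and $(2/\rho)$-Lipschitz for the maximal displacement, so
\begin{equation}\label{eq:disc}
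|f(\mathbf N)-\psi_N|\leq 2\sqrt d\,\eta.
\end{equation}
Let $\Delta_v=|f(\mathbf N+\mathbf e_v)-f(\mathbf N)|$ be the effect of adding a point to cell $v$. Conditioning on $\mathbf N$ and on the cell of $X_{N+1}$, we see from \eqref{eq:addone} that $\frac1M\sum_v\E[\Delta_v]\leq K/n$. Since $\psi$ is invariant under translations of the torus, all terms of this sum are equal. Thus $\E[\Delta_v]\leq K/n$ for every $v$.

Finally, we encode the counts by bits. Let $\pi_i=\Pr(N_v>i)$, and realize $N_v$ as $\sum_{i\geq 0}\mathbf 1\{U_v<\pi_i\}$, where the $U_v$ are independent and uniform on $[0,1]$. Flipping the $j$-th binary digit of $U_v$ changes $\mathbf 1\{U_v<\pi_i\}$ with probability at most $\min\{2\pi_i,2^{1-j}\}$. Since $\mu\leq 1/2$, we have $\Pr(N_v=i+1)\leq\pi_i\leq 2\Pr(N_v=i+1)$. This gives $\pi_i\leq\frac{2\mu}{i+1}\Pr(N_v=i)$ and $\log(e/\pi_i)\leq C(i+1)\log((i+2)/\mu)$, so
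\[
\sum_{j\geq 1}\min\{2\pi_i,2^{1-j}\}\leq C\pi_i\log\frac{e}{\pi_i}\leq C\mu\Pr(N_v=i)\log\frac{i+2}{\mu}.
\]
Writing $f$ as a telescoping sum over the values of $N_v$, with the other counts fixed, we obtain
\[
\sum_{j\geq 1}\|\partial_{v,j}f\|_1\leq C\mu\,\E\left[\Delta_v\log\frac{N_v+2}{\mu}\right].
\]
When $N_v\leq\log n$, the logarithm is at most $C(\beta+\log\log n)$. Since $\Delta_v\leq 1$, the remaining values of $N_v$ contribute at most $C\beta\sum_{i>\log n}i/i!\leq\beta/n$ to the expectation. Hence $\sum_j\|\partial_{v,j}f\|_1\leq I/M$ for every $v$, where $I=C\sqrt k\,(\beta+\log\log n)$. Note that
\[
\frac{I}{\log n}\leq\frac{C}{\sqrt k}+\frac{C\log\log n}{\sqrt{\log n}}\to 0.
\]
As $M\geq 2n$, \eqref{eq:kkl} with $\xi=I/M$ gives $\Var(f)\leq CI/\log(M/I)\to 0$. Together with \eqref{eq:disc} and $\E[(\psi_N-\psi)^2]\leq\E|\psi_N-\psi|\to 0$, this shows that $\limsup\Var(\psi)\leq 4d\eta^2$. Letting $\eta\to 0$ completes the proof.
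\end{proof}

\subsection*{Proof of \thmref{thm:match}}

For fixed $X$, $W_p$ is a symmetric function of $Y$ which is $1$-Lipschitz for $D_p$. The same is true of $\E[W_p|X]$ as a function of $X$. Applying \thmref{thm:conc} to each of them, with $\delta/2$ in place of $\delta$, gives the first claim. Equivalently, for all $a>0$,
\begin{equation}\label{eq:wtail}
\Pr\left(|W_p-\E[W_p]|>a\right)\leq 2\exp\left(-cna^{1/\alpha}\right).
\end{equation}
Now let $d\geq 3$ and $p<\infty$, so that $\alpha>1/d$. Integrating \eqref{eq:wtail}, we get
\[
\left|(\E[W_p^p])^{1/p}-\E[W_p]\right|\leq\left(\E|W_p-\E[W_p]|^p\right)^{1/p}=O(n^{-\alpha})=o(n^{-1/d}).
\]
The theorem of Goldman and Trevisan thus implies that $n^{1/d}\E[W_p]\to\tau_{p,d}$. Taking $a=\eta n^{-1/d}/2$ in \eqref{eq:wtail} gives the stated tail bound, because $1-1/(\alpha d)=\min\{1-2/d,\,d/(d+p)\}$. Almost sure convergence follows from the Borel--Cantelli lemma. \qed

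\end{document}
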